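\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\hat{\Sigma}}

\title{Simulating Adaptive Linear Measurements\\
by Bidirectional Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the bidirectional Gaussian projection $(WXR,WY)$, with
$n_1$ rows and $p_1$ features, to an arbitrary algorithm that makes $m$
adaptive linear measurements. The algorithm is run on a Gaussian copy of
$(X,Y)$, which is nearly a rotation of it when the dimensions are padded.
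Suppose least squares leaves at least a $1/\rho$ fraction of $\|Y\|^2$
unexplained ($\rho=1$ if there are no labels). We show that the mean of any
bounded output of the algorithm can be recovered from $(WXR,WY)$ with mean
squared error $O(m\log^2 m/n_1)$, provided $p_1\ge C\rho n_1$. Hence, for
rotation-invariant quantities that are stable under small distortions, $m$
adaptive measurements of padded data can be replaced by one projection with
$O(\rho m^2\log^4m)$ entries, at a constant-factor loss in accuracy. In
general both sides of the projection must be $\Omega(m)$. Our decoder is not
computationally efficient.
\end{abstract}

\section{Introduction}

Bidirectional random projection compresses both the rows and the columns of a
regression sample. Lan and Yang \cite{lan} bound the loss of least squares on
the compressed sample, extending \cite{kaban}. Behind their question lies a
broader one: how much statistical information does this compression give up,
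compared with the best way of reading the data through linear measurements?
The best way may choose each measurement after seeing the earlier answers, as
gradient and Krylov methods do, and one measurement may involve every entry of
the data.

Earlier work treats restricted competitors or particular problems. Epperly and
Webber \cite{epperly} find the best embedding for sketch-and-solve. Lower
bounds for non-adaptive measurements are known for several matrix norms
\cite{lnw,lw,yang}. Adaptive matrix-vector and rank-one queries have been
reduced to fixed sketches by rotation invariance \cite{sun,nsw,sw}, because
each such query involves only one direction on the side that is compressed.
For adaptive measurements of arbitrary rank, there are lower bounds for testing
positive semidefiniteness \cite{nsw} and for matrix recovery and related
problems \cite{kw}.

This paper gives a reduction that applies to every adaptive algorithm, with
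measurements of any rank and exact real answers. For labels with a bounded
signal-to-noise ratio, or without labels, a projection with $O(m\log^2m)$ rows
and columns determines how an algorithm with $m$ measurements behaves on a
Gaussian copy of the data. This size is optimal up to the logarithms. It
follows that, up to padding and logarithms, adaptivity gives at most a
quadratic saving on stable rotation-invariant tasks. The projection thus plays
the role that a random induced subgraph plays in the theorem of Goldreich and
Trevisan on graph testers \cite{gt}.

\section{Preliminaries}

Fix a sample $(X,Y)\in\R^{n\times p}\times\R^n$. Problems without labels
correspond to $Y=0$. Let $W\in\R^{n_1\times n}$ and $R\in\R^{p\times p_1}$ be
independent with i.i.d.\ $N(0,1)$ entries; other scalings are equivalent. A
\emph{decoder} is a measurable, possibly randomized, function of $(WXR,WY)$.
It does not see $W$ or $R$.

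An \emph{$m$-query algorithm} has an input $Z\in\R^{a\times d}$ and a random
seed. At step $t\le m$ it chooses $A_t\in\R^{a\times d}$ and receives
$z_t=\tr(A_t^TZ)$. It then outputs a vector $f$ in the unit ball of $\ell_2$.
All choices are Borel functions of the seed and the earlier answers. If $f$ is
the indicator vector of an answer from a countable set, then $\E f$ is the
distribution of that answer.

Let $d=b+1$. The \emph{Gaussian copy} of the sample is
\begin{equation}
Z=G_1\,[XG_2,\ Y],
\end{equation}
where $G_1\in\R^{a\times n}$ and $G_2\in\R^{p\times b}$ are independent, with
i.i.d.\ $N(0,1/a)$ and $N(0,1/b)$ entries. Let $\mu(X,Y)=\E f$ be the mean
output of the algorithm on this input. No bound is placed on $a$ or $b$. When
$a\gg n$ and $b\gg p$, the maps $G_1$ and $G_2^T$ are nearly isometries.

We write $\|\cdot\|$ for the Hilbert norm of a vector or tensor and for the
operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The
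transpose $^T$ never conjugates, while $^*$ does. The letters $C,c$ denote
positive universal constants that may change from line to line. Throughout,
$m\ge2$ and $L=(\log_2m)^2$.

\subsection{A Residual Constant}

The number of columns in our bound depends on
\begin{equation}
\rho(X,Y):=\frac{\|Y\|^2}{\min_\beta\|X\beta-Y\|^2}\in[1,\infty],
\qquad \rho(X,0):=1 .
\end{equation}
In the fixed design model of \cite{lan}, with noise variance $\sigma^2$, the
numerator has mean $\|X\beta_*\|^2+n\sigma^2$ and the denominator has mean
$(n-\mathrm{rank}X)\sigma^2$. So for $\mathrm{rank}X\le n/2$, we can view
$\rho$ as one plus the signal-to-noise ratio. It enters only through the
following lemma.

\begin{lemma}\label{lem:rho}
Let $\rho(X,Y)\le\rho<\infty$ and $P=\mathrm{diag}(I_b,0)$. For every $G_2$,
the matrix $\Sigma=[XG_2,Y]^T[XG_2,Y]$ satisfies $P\Sigma P\preceq\rho\Sigma$.
\end{lemma}

\subsection{Complex Gaussian Tools}

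A complex Gaussian vector $w$ is \emph{circular} if $\E w=0$ and $\E ww^T=0$.
Its covariance is $\E ww^*$, and it is \emph{standard} if this is $I$. For
complex random vectors, write $U\lhd U'$ if
$\E|F(U)|^2\le\E|F(U')|^2$ for every polynomial $F$. Polynomials are always
holomorphic. The inequality extends to $\ell_2$-valued polynomials by summing
over coordinates. The relation is preserved by polynomial maps, by adjoining an
independent vector, and by averaging over a conditioning.

\begin{lemma}\label{lem:dom}
(i) If $w$ is conditionally circular Gaussian given a $\sigma$-field that
determines $U$, then $U\lhd U+w$. In particular, enlarging a circular
covariance is increasing for $\lhd$.

(ii) Let $U=\int\sigma\,d\zeta$ be an It\^o integral against a standard complex
Brownian motion, with $\int\sigma\sigma^*du\preceq\tau I$ almost surely. Let
$\gamma$ be standard circular. Then $U\lhd\sqrt\tau\gamma$, and
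$\E\phi(U)\le\E\phi(\sqrt\tau\gamma)$ for convex $\phi\ge0$.

(iii) If $V$ is a Haar unitary $N\times N$ matrix and $G$ is a standard
circular $N\times N$ matrix, then $V\lhd\sqrt{e/N}\,G$.
\end{lemma}

The next lemma is where adaptivity is handled.

\begin{lemma}\label{lem:chaos}
Let $\zeta\in\C^m$ be standard circular. Let $x_{ij}=x_{ji}$ be vectors in a
finite-dimensional Hilbert space, where $x_{ij}$ is a function of
$\zeta_1,\dots,\zeta_{\max(i,j)-1}$. Suppose that always
\begin{equation}\label{eq:bilinear}
\Big\|\sum_{i,j}h_ih'_jx_{ij}\Big\|\le\|h\|\,\|h'\|
\qquad\text{for all }h,h'\in\C^m .
\end{equation}
Put $U=\sum_{i,j}\zeta_i\zeta_jx_{ij}$. Then for every random $f\in\ell_2$ with
$\|f\|\le1$ and every $k\ge1$,
\begin{equation}
\|\E[f\otimes U^{\otimes k}]\|^2\le k!\,\big(CL(m+k)\big)^k .
\end{equation}
\end{lemma}

Informally, $\|U\|$ can be of order $m$, but no adaptive strategy makes $U$
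fluctuate by more than about $\sqrt{mL}$ in a fixed direction, and the same is
true for its tensor powers.

\section{Main Result}

We first recall the easy case, on which the reductions in \cite{sun,nsw,sw}
rest. If all queries have rank one, they touch at most $m$ row directions and
$m$ column directions of $Z$, besides the labels. Rotation invariance allows
these directions to be fixed in advance, so $n_1=p_1=m$ suffices. This argument
fails for even one query of full rank. Our result for general queries is as
follows.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every
$m$-query algorithm, every $\rho\ge1$ and all $n_1,p_1$ with
$p_1\ge C\rho n_1$, there is a decoder $\hat\mu$ such that
\begin{equation}
\E\,\|\hat\mu(WXR,WY)-\mu(X,Y)\|^2\le C\,\frac{m\log^2m}{n_1}
\end{equation}
for every sample $(X,Y)$, of any dimensions, with $\rho(X,Y)\le\rho$.
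\end{theorem}

There is no condition on the rank or the singular values of $X$. If only the
rows are compressed, the proof needs no condition on the data at all.

\begin{theorem}\label{thm:rows}
For every $m$-query algorithm and every $n_1$, there is an estimator $\hat\mu$
with the following property. Let $\Sigma\succeq0$ be any $d\times d$ matrix,
and let $\mu$ be the mean output on an input with i.i.d.\ $N(0,\Sigma)$ rows.
Given $n_1$ such rows, $\hat\mu$ satisfies
$\E\|\hat\mu-\mu\|^2\le Cm\log^2m/n_1$.
\end{theorem}

For $\Sigma=[X,Y]^T[X,Y]$, these $n_1$ rows are $(WX,WY)$.

Two claims help to interpret Theorem \ref{thm:main}; both are proved in the
appendix. Call a real functional $\vartheta$ \emph{invariant} if
$\vartheta(UXV^T,UY)=\vartheta(X,Y)$ whenever $U$ and $V$ have orthonormal
columns. Call it \emph{$(\eta,\epsilon)$-stable} at $(X,Y)$ if
$|\vartheta(F_1XF_2,F_1Y)-\vartheta(X,Y)|\le\epsilon$ whenever
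$\|F_1-I\|,\|F_2-I\|\le\eta$. For example, take the logarithm of the least
squares loss, of the optimal ridge objective, of a singular value or of a
unitarily invariant norm. Wherever it is finite, each of these is
$(\eta,C\eta)$-stable for $\eta\le1/2$.

\begin{claim}\label{claim:est}
Let $\vartheta$ be invariant, $0<\eta<1$, $\epsilon>0$, $a\ge Cn/\eta^2$ and
$b\ge Cp/\eta^2$. Suppose $m$ adaptive linear measurements suffice to estimate
$\vartheta$ within $\epsilon$, with probability $0.9$, on every sample with $a$
rows and $b$ features. Then a decoder with $n_1=O(m\log^2m)$ and
$p_1=O(\rho m\log^2m)$ estimates $\vartheta$ within $4\epsilon$, with
probability $0.9$, on every $n\times p$ sample at which $\rho(X,Y)\le\rho$ and
$\vartheta$ is $(\eta,\epsilon)$-stable.
\end{claim}

\begin{claim}\label{claim:lower}
For $m\ge10^4$ there is an $m$-query algorithm for which any decoder with mean
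squared error at most $0.01$ on all unlabeled samples needs
$\min(n_1,p_1)\ge cm$.
\end{claim}

\vspace{5pt}
\noindent\textbf{Implication 1:} For stable invariant tasks with bounded
$\rho$, adaptivity saves at most a quadratic factor, up to padding, logarithms
and a constant factor in accuracy.

\vspace{5pt}
The projection in Claim \ref{claim:est} has $O(\rho m^2\log^4m)$ entries. Its
size does not depend on $\eta$ or $\epsilon$, so high-precision tasks are
included. The exponent $2$ cannot be lowered by any other non-adaptive linear
sketch. The power method approximates the operator norm of an $n\times n$
matrix to any fixed relative accuracy with $O(n\log n)$ adaptive measurements,
while non-adaptive sketches need $\Omega(n^2)$ \cite{lw}.

\vspace{10pt}
\noindent\textbf{Implication 2:} For bounded $\rho$, both projection dimensions
are optimal up to $O(\log^2m)$.

\vspace{5pt}
This is Claim \ref{claim:lower}, which also shows that a surplus of rows cannot
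make up for a shortage of columns, or conversely.

\vspace{10pt}
\noindent\textbf{Implication 3:} Sample size lower bounds for Gaussian testing
become adaptive measurement lower bounds.

\vspace{5pt}
Suppose a test between two families of centered Gaussian laws needs $n_0\ge2$
observations, for instance a test in regression with Gaussian design and noise.
By Theorem \ref{thm:rows} it needs $\Omega(n_0/\log^2n_0)$ adaptive linear
measurements, however many observations these measurements combine.

\vspace{5pt}
Finally, we note what is not proved. Theorem \ref{thm:main} does not return a
coefficient vector in the original feature space. It does not apply when
$Y\neq0$ lies in the column span of $X$, and we do not know whether the factors
$\rho$ and $\log^2m$ are necessary. The decoder evaluates high-dimensional
integrals, so the results concern information and not running time.

\section{Proof Sketch of Theorem \ref{thm:main}}

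This section defines the decoder and derives both theorems from four claims
proved in Appendix \ref{app:claims}. By rescaling the queries, we may take
$G_1$ and $G_2$ to have $N(0,1)$ entries. Set
\begin{equation}
K=\lfloor n_1/2\rfloor,\qquad J=\lfloor p_1/2\rfloor,\qquad
q=\lfloor c_0K/L\rfloor,\qquad r=\frac1{100\sqrt\rho},
\end{equation}
where $c_0$ is a small universal constant. We may assume that $q/m$ exceeds a
large universal constant, since otherwise $\hat\mu=0$ satisfies both theorems.
Every estimate is finally replaced by its nearest point in the real unit ball.
Thus an event of probability $\delta$ adds at most $4\delta$ to the mean
squared error.

\paragraph{Running the algorithm at a complex covariance.}
Fix the seed and a complex symmetric $d\times d$ matrix $\Sigma$. A history
$z_1,\dots,z_{t-1}$ determines
$\Gamma_t=[\tr(A_i\Sigma A_j^T)]_{i,j\le t}$. Extend it by the first applicable
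rule.
\begin{enumerate}
\item If $-\re\Gamma_t\preceq\im\Gamma_t\preceq\re\Gamma_t$ fails, discard the
history.
\item If $\Gamma_th=0$ for a real $h$ with $h_t=1$, put
$z_t=-\sum_{i<t}h_iz_i$.
\item Otherwise call the step \emph{free}, and let $z_t$ range over $\R$.
\end{enumerate}
Let $\varphi(z;\Gamma)=\det(2\pi\Gamma)^{-1/2}e^{-z^T\Gamma^{-1}z/2}$, continued
analytically to $\re\Gamma\succ0$. Give a complete history with free set
$\mathcal I$ the weight
$\varphi(z_{\mathcal I};(\Gamma_m)_{\mathcal{II}})\,dz_{\mathcal I}$, and let
$\mu[\Sigma]$ be the integral of $f$ against these weights. For real
$\Sigma\succeq0$ this is the mean output on i.i.d.\ $N(0,\Sigma)$ rows, and
always (Claim \ref{claim:bounded})
\begin{equation}\label{eq:bounded}
\|\mu[\Sigma]\|\le2^{m/2}.
\end{equation}

\paragraph{Removing the bias from the rows.}
Draw $N\sim\mathrm{Poisson}(K)$. The event $\mathcal N=\{K/2\le N\le2K\}$ fails
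with probability at most $2e^{-cK}$, and then we output $0$. Draw i.i.d.\
weights $\omega_l=(2/K)e^{i\theta_l}$, where $\theta_l$ has density
$(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then
\begin{equation}\label{eq:weights}
\E\omega_l=1/K,\qquad \E\omega_l^k=0\quad(k\ge2).
\end{equation}
For a matrix $S$ with rows $s_1^T,\dots,s_N^T$, define
\begin{equation}
\hS(S)=\sum_{l\le N}\omega_ls_ls_l^T,\qquad \Phi(S)=\E_\omega\,\mu[\hS(S)].
\end{equation}

Now let the rows be i.i.d.\ $N(0,\Sigma)$, and let $P$ be an orthogonal
projection with $P\Sigma P\preceq\rho\Sigma$. For $g\in\C^{N\times N}$ put
$S_g=S+(g-I)SP$. For each $N$ there is a polynomial $\Psi$, depending on
$\Sigma$ and the seed, such that (Claim \ref{claim:taylor})
\begin{equation}\label{eq:taylor}
\E\sup_{\|g-I\|\le r}\|\Phi(S_g)-\mu[\Sigma]-\Psi(S_g)\|\le2^{-q/2}.
\end{equation}
Let $H$ be an independent $N\times N$ matrix with i.i.d.\ circular entries of
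variance $1/(\rho K)$. Then (Claim \ref{claim:var})
\begin{equation}\label{eq:var}
\E\big[\one_{\mathcal N}\,\|\Psi(S_{I+H})\|^2\big]\le CLm/K .
\end{equation}
Taking $P=0$ and averaging $\Phi(S)$ over the seed proves Theorem
\ref{thm:rows}, by Markov's inequality in (\ref{eq:taylor}) and the bound
$e^{-cq}\le CL/K$.

\paragraph{Removing the bias from the columns.}
Keep the first $N$ rows of $W$. Put $T=WXX^TW^T$ and $y=WY$. Given $W$, the
columns of $WXR$ are i.i.d.\ $N(0,T)$. The decoder knows the function
\begin{equation}
\bar\Phi(T')=\E_{G,\,\mathrm{seed}}\ \Phi([T'^{1/2}G,\ y]),\qquad T'\succeq0,
\end{equation}
where $G$ is a real standard Gaussian $N\times b$ matrix.

Apply the previous step to $S=[WXG_2,y]$, conditionally on $G_2$ and the seed,
with $\Sigma$ and $P$ as in Lemma \ref{lem:rho}. Here $S_g=[gWXG_2,y]$, and
$\mu[\Sigma]$ averages to $\mu:=\mu(X,Y)$. Define the polynomial
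$\psi(g)=\E_{G_2,\,\mathrm{seed}}\Psi(S_g)$. By (\ref{eq:bounded}),
(\ref{eq:taylor}) and Markov's inequality, outside an event of probability
$2^{-q/4}$ over $(N,W)$,
\begin{align}
\|\bar\Phi(gTg^T)-\mu-\psi(g)\|&\le2^{-q/4}
&&\text{for real $g$ with $\|g-I\|\le r$},\label{eq:real}\\
\|\mu+\psi(g)\|&\le2^m
&&\text{for complex $g$ with $\|g-I\|\le r$}.\label{eq:complex}
\end{align}
The decoder uses $J$ columns to locate $T$ and fits a polynomial to $\bar\Phi$
near that location. It then uses $J$ more columns to estimate the value of this
polynomial at $T$ without bias. Under (\ref{eq:real}) and (\ref{eq:complex}),
the result satisfies (Claim \ref{claim:col})
\begin{equation}\label{eq:col}
\E_R\|\hat\mu-\mu\|^2\le2\,\E_H\|\psi(I+H)\|^2+Ce^{-cq}.
\end{equation}
Averaging over $(N,W)$, and using Jensen's inequality and (\ref{eq:var}), bounds
the mean squared error by $CLm/K$. This proves Theorem \ref{thm:main}.

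\section{Acknowledgments}

The question was prompted by \cite{lan}. Several devices in the proof are
borrowed. Cancelling bias with complex noise appears in Stefanski
\cite{stefanski}. The product in (\ref{eq:poisson}) is the Poisson estimator of
an exponential; see \cite{beskos}. The column step uses Hoeffding's
$U$-statistics \cite{hoeffding} and the integral formula for the matrix
geometric mean. The logarithm in Lemma \ref{lem:chaos} comes from the
triangular truncation bound of Kwapie\'n and Pe{\l}czy\'nski \cite{kp}.

\begin{thebibliography}{99}\small
\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts and P.~Fearnhead.
Exact and computationally efficient likelihood-based estimation for discretely
observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68, 2006.
\bibitem{epperly} E.~Epperly and R.~Webber. Sharp analysis of sketched least
squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
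\bibitem{fk} J.~Faraut and A.~Kor\'anyi. Function spaces and reproducing kernels
on bounded symmetric domains. \emph{J. Funct. Anal.}, 88, 1990.
\bibitem{gt} O.~Goldreich and L.~Trevisan. Three theorems regarding testing
graph properties. \emph{Random Structures Algorithms}, 23, 2003.
\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically
normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem{kaban} A.~Kab\'an. New bounds on compressive linear least squares
regression. \emph{AISTATS}, 2014.
\bibitem{kw} P.~Kacham and D.~Woodruff. Lower bounds on adaptive sensing for
matrix recovery. arXiv:2311.17281, 2023.
\bibitem{kp} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection
in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem{lan} C.~Lan and L.~Yang. Bidirectional random projections.
arXiv:2606.10377, 2026.
\bibitem{lnw} Y.~Li, H.~Nguyen and D.~Woodruff. On sketching matrix norms and
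the top singular vector. \emph{SODA}, 2014.
\bibitem{lw} Y.~Li and D.~Woodruff. Tight bounds for sketching the operator
norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016.
\bibitem{nsw} D.~Needell, W.~Swartworth and D.~Woodruff. Testing positive
semidefiniteness using linear measurements. arXiv:2204.03782, 2022.
\bibitem{stefanski} L.~Stefanski. Unbiased estimation of a nonlinear function of
a normal mean with application to measurement error models. \emph{Comm.
Statist. Theory Methods}, 18, 1989.
\bibitem{sun} X.~Sun, D.~Woodruff, G.~Yang and J.~Zhang. Querying a matrix
through matrix-vector products. \emph{ACM Trans. Algorithms}, 17, 2021.
\bibitem{sw} W.~Swartworth and D.~Woodruff. Optimal eigenvalue approximation via
sketching. arXiv:2304.09281, 2023.
\bibitem{versh} R.~Vershynin. Introduction to the non-asymptotic analysis of
random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
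\bibitem{yang} L.~F.~Yang. Near-optimal bounds for sketching the Schatten norms.
arXiv:2608.22247, 2026.
\end{thebibliography}

\clearpage
\appendix

\section{Proofs of Supporting Claims for Theorem \ref{thm:main}}
\label{app:claims}

\begin{claim}\label{claim:bounded}
The vector $\mu[\Sigma]$ is well defined and satisfies (\ref{eq:bounded}). For
real $\Sigma\succeq0$, it is the mean output on i.i.d.\ $N(0,\Sigma)$ rows.
\end{claim}
\begin{proof}
On a history that is kept, $\re\Gamma_t\pm\im\Gamma_t\succeq0$. So for real
$h$, we have $h^T(\re\Gamma_t)h=0$ exactly when $\Gamma_th=0$. It follows that
kernel vectors remain kernel vectors at later steps, and by induction the
answers are orthogonal to them. Hence rule 2 does not depend on the choice of
$h$, and the free block $\Gamma$ has $\re\Gamma\succ0$.

Write $\Gamma=(\re\Gamma)^{1/2}(I+iF)(\re\Gamma)^{1/2}$, with $F$ real symmetric
and $\|F\|\le1$. Then $|\det\Gamma|\ge\det\re\Gamma$ and
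$\re(\Gamma^{-1})\succeq\frac12(\re\Gamma)^{-1}$, so
\begin{equation}\label{eq:major}
|\varphi(z;\Gamma)|\le2^{m/2}\varphi(z;2\,\re\Gamma).
\end{equation}
A real Gaussian density is the product of its successive conditional densities,
and the $t$-th of these involves only $\Gamma_t$. So the weights
$\varphi(z;2\,\re\Gamma)$ describe a random process that draws each free answer
in turn and may be discarded. Their total mass is at most one, which gives
(\ref{eq:bounded}). For real $\Sigma\succeq0$ nothing is discarded, and the same
factorization of $\varphi(z;\Gamma)$ gives the true law of the answers.
\end{proof}

\paragraph{Normalized queries.}
In the next two claims, the seed and a real $\Sigma\succeq0$ are fixed. Apply
Gram--Schmidt to the queries in the semi-inner product $\tr(A\Sigma A'^T)$, and
make the same triangular change of variables in the answers. If a query then has
$A_t\Sigma=0$, replace it by $A_t=0$ and give it an independent $N(0,1)$ answer
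that the algorithm ignores. Now the true law of $z$ is $N(0,I_m)$, and
$A(h)=\sum_th_tA_t$ satisfies $\|A(h)\Sigma^{1/2}\|_F\le\|h\|$. Put
\[
M_z(\Delta)=[\tr(A_i\Delta A_j^T)]_{i,j\le m}.
\]
If $\Delta$ vanishes on $\ker\Sigma$, these changes do not alter
$\mu[\Sigma+\Delta]$, and its Gram matrix becomes $I+M_z(\Delta)$. Every
$\Delta$ below has this property, because $P\Sigma P\preceq\rho\Sigma$ implies
that $P$ maps the range of $\Sigma$ into itself.

We need one concentration bound. Fix $z$. Let $u_l$ be i.i.d.\ centered real
Gaussian vectors with covariance at most $\Sigma$, and let $w_l$ be i.i.d.\
scalars, independent of them, with $|w_l|\le2/K$. Let
$M=M_z(\sum_lw_lu_lu_l^T)$, where the number of terms is $2K$ or is an
independent Poisson$(K)$ variable. Then
\begin{equation}\label{eq:net}
\Pr\{\|M-\E M\|>x\}\le C^me^{-cK\min(x,x^2)}.
\end{equation}
Indeed, for real unit vectors $h,h'$, each term
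$w_l(A(h)u_l)^T(A(h')u_l)$ has subexponential norm at most $C/K$. In both cases,
the real and imaginary parts of the centered sum have log moment generating
function at most $Cv^2/K$ for $|v|\le cK$. Chernoff's bound and a union bound
over $1/4$-nets give (\ref{eq:net}).

Let $\zeta=(z+i\xi)/\sqrt2$, with $z$ and $\xi$ independent $N(0,I_m)$ vectors.
Let $B=\sum_t\zeta_tA_t$, where the $A_t$ are the queries along $z$. Define
\begin{equation}\label{eq:Psi}
\Psi(S)=\sum_{k=1}^q\frac1{k!}\,\E_{\omega,\zeta}
\Big[f(z)\,\big(\tr\big[B(\hS(S)-\Sigma)B^T\big]\big)^k\Big].
\end{equation}

\begin{claim}\label{claim:taylor}
Inequality (\ref{eq:taylor}) holds.
\end{claim}
\begin{proof}
For fixed $z$, let
$\delta(z)=\sup_{\|g-I\|\le r}\|M_z(\hS(S_g)-\Sigma)\|$. This is random through
$(N,S,\omega)$. Put
\[
\alpha=\max_{\|h\|=1}\frac{\|SA(h)^T\|_F^2}{K},\qquad
\alpha'=\max_{\|h\|=1}\frac{\|SPA(h)^T\|_F^2}{\rho K}.
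\]
By Cauchy--Schwarz, replacing $S$ with $S_g$ changes $M_z(\hS(S))$ by at most
$4r\sqrt{\rho\alpha\alpha'}+2r^2\rho\alpha'\le0.04(\alpha+\alpha')$. Note that
$\E\hS(S)=\Sigma$. Apply (\ref{eq:net}) to $M_z(\hS(S))$, to $\alpha$ and to
$\alpha'$. Outside the three exceptional events, $\delta(z)\le0.08+1.08x$.
Therefore $\Pr\{\delta(z)>x\}\le C^me^{-cKx}$ for $x\ge1/4$. Since $K/(m+q)$ is
large, integrating this tail gives, for every $z$,
\begin{equation}\label{eq:badz}
\E\big[(1+\delta(z))^q\,\one\{\delta(z)>1/4\}\big]\le e^{-cK}.
\end{equation}
Call $z$ \emph{good} if $\delta(z)\le1/4$, and \emph{bad} otherwise. We compare
$\mu[\hS(S_g)]$ with the sum in (\ref{eq:Psi}) extended to $k=0$, whose new term
is $\mu[\Sigma]$. The difference has three parts.

First, on good $z$, all steps are free and nothing is discarded. For
$\|M\|\le1/4$, Gaussian integration gives
\[
\varphi(z;I+M)=\varphi(z;I)\,\E_\xi\,e^{\zeta^TM\zeta}.
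\]
Also $\zeta^TM_z(\Delta)\zeta=\tr(B\Delta B^T)$ and
$\E\|\zeta\|^{2k}/k!=\binom{m+k-1}{k}\le2^{m+k}$. So the good parts differ by at
most $\sum_{k>q}4^{-k}2^{m+k}=2^{m-q}$, for every $g$.

Second, by (\ref{eq:badz}), the supremum over $g$ of the bad part of the
polynomial has expectation at most $2^{m+q+1}e^{-cK}$.

Third, consider the bad part of $\mu[\hS(S_g)]$. On a bad history, let $t$ be
the first index at which the leading $t\times t$ block of
$M_z(\hS(S_{g'})-\Sigma)$ has norm above $1/4$ for some admissible $g'$. Whether
this happens at step $t$ is determined by $z_{<t}$. In the real process from
Claim \ref{claim:bounded}, that prefix has density $\varphi(z_{<t};V)$ with
$1.5I\preceq V\preceq2.5I$, which is at most $2^{m/2}\varphi(z_{<t};3I)$. Its
continuations have mass at most one. By (\ref{eq:major}), the bad part is at
most
\[
2^m\int\varphi(z;3I)\,\one\{\delta(z)>1/4\}\,dz
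\]
for every $g$. This has expectation at most $2^me^{-cK}$.

The three bounds sum to at most $2^{-q/2}$, since $q/m$ and $K/q$ are large.
\end{proof}

\begin{claim}\label{claim:var}
Inequality (\ref{eq:var}) holds.
\end{claim}
\begin{proof}
We first separate $S$ from the noise in $S_{I+H}=S+HSP$. Fix $N\in[K/2,2K]$. Let
$S',S''$ be copies of $S$, and let $v$ have i.i.d.\ circular rows with
covariance $\Sigma$, all independent. By Lemma \ref{lem:dom}(i),
\[
(S,S)\lhd(S+v,\,S-v)\overset{d}{=}(S'+\bar v,\,S''+v).
\]
The equality in law holds because both pairs are centered Gaussian and have the
same second moments, with and without conjugation. Hence
\[
S+HSP\lhd S'+\bar v+H(S''+v)P\lhd S'+\bar v+w',
\]
where, given $(S',S'',v)$, the rows of $w'$ are i.i.d.\ circular with covariance
$\frac2{\rho K}P(S''^TS''+v^T\bar v)P$. Multiplying $v$ on the left by a
unitary matrix changes neither its law nor this covariance. So we may replace
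$\bar v$ by $V\bar v$, with $V$ an independent Haar unitary. Lemma
\ref{lem:dom}(iii) now gives
\begin{equation}\label{eq:decouple}
S+HSP\lhd S'+w,
\end{equation}
where, given $(S',S'',v)$, the rows of $w$ are i.i.d.\ circular with covariance
\[
\Omega=\frac{2e}{K}\,v^*v+\frac2{\rho K}P(S''^TS''+v^T\bar v)P .
\]
Enlarge $S''$ and $v$ to $2K$ rows. This increases $\Omega$ and makes it
independent of $N$. We may then drop $\one_{\mathcal N}$, and it remains to
bound $\E\|\Psi(S'+w)\|^2$.

Condition on $\Omega$. The rows $s_l$ of $S'+w$ are i.i.d.\ copies of a complex
Gaussian vector $s$ with $\E ss^T=\Sigma$. For a symmetric matrix $F$,
(\ref{eq:weights}) gives
\begin{equation}\label{eq:poisson}
\mathcal E(F):=\E_\omega e^{\tr[F(\hS-\Sigma)]}
=e^{-\tr(F\Sigma)}\prod_{l\le N}\Big(1+\frac{s_l^TFs_l}{K}\Big).
\end{equation}
Since $N$ is Poisson,
\[
\E\big[\mathcal E(F)\overline{\mathcal E(F')}\big]
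=\exp\Big(\frac1K\,\E_s\big[s^TFs\ \overline{s^TF's}\big]\Big).
\]
The $k$-th term of $\Psi$ is the average of $f$ times the degree $k$ part of
$\mathcal E$, evaluated at $B^TB$. Comparing degrees in $F$ and $F'$ therefore
yields
\begin{equation}\label{eq:chaossum}
\E\big[\|\Psi(S'+w)\|^2\mid\Omega\big]
=\sum_{k=1}^q\frac{\|\E_\zeta[f\otimes U^{\otimes k}]\|^2}{k!\,K^k}.
\end{equation}
Here $U=\sum\zeta_i\zeta_jx_{ij}$, and $x_{ij}=(A_is)^T(A_js)$ is regarded as an
element of the space of quadratic forms in $L^2(s)$.

Let $\lambda(z)=\max_{\|h\|=1}\E_s\|A(h)s\|^2$. By Cauchy--Schwarz and the
Gaussian fourth moment bound,
\[
\Big\|\sum h_ih'_jx_{ij}\Big\|\le\sqrt3\,\lambda(z)\,\|h\|\,\|h'\|.
\]
Apply (\ref{eq:net}) to the real and imaginary parts of the rows of $v$,
$vP/\sqrt\rho$ and $S''P/\sqrt\rho$. This gives a universal $\lambda_0$ such
that, for fixed $z$,
\begin{equation}\label{eq:lambda}
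\Pr{}_\Omega\{\lambda(z)>x\}\le e^{-cKx}\qquad(x\ge\lambda_0).
\end{equation}
Split $f=f'+f''$, where $f'=f\,\one\{\lambda(z)\le\lambda_0\}$.

For $f'$, set the queries to zero from the first step at which the maximum
defining $\lambda$, taken over the queries so far, exceeds $\lambda_0$. This is
decided before the answer at that step is seen, and it does not change $U$ where
$f'\ne0$. By Lemma \ref{lem:chaos}, the sum (\ref{eq:chaossum}) for $f'$ is at
most
\[
\sum_{k=1}^q\Big(\frac{CL(m+k)}{K}\Big)^k
\le\sum_{k\ge1}\frac{CL(m+k)}{K}\,2^{1-k}\le\frac{CLm}{K},
\]
provided $c_0$ is small enough.

For $f''$, use $\|U\|\le\sqrt3\lambda(z)\|\zeta\|^2$, (\ref{eq:lambda}) and
$\E\|\zeta\|^{4k}\le(m+2k)^{2k}$. After averaging over $\Omega$, the $k$-th term
is at most
\[
C^ke^{-cK}\frac{(m+2k)^{2k}}{k!\,K^k}\le C^ke^{m+2k}e^{-cK},
\]
because $m+2k\le K$. These terms sum to at most $e^{-cK}$, which proves the
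claim.
\end{proof}

\begin{claim}\label{claim:col}
Let $N\le2K$ and $J\ge C\rho K$. There is an estimator that uses only $\bar\Phi$
and $2J$ independent $N(0,T)$ vectors, and that satisfies (\ref{eq:col})
whenever (\ref{eq:real}) and (\ref{eq:complex}) hold.
\end{claim}
\begin{proof}
Put $r_1=r/200$ and $D=\lfloor q/20\rfloor$, so that $2^{-q/4}\le20^{-D}$. Let
$\tilde T$ be the empirical second moment matrix of the first $J$ vectors. It has
the same range as $T$ almost surely. We work on this range, where $T\succ0$, and
extend every $g$ by the identity. For symmetric $E$, write
$T_E=T^{1/2}(I+E)T^{1/2}$.

\emph{The estimator.} Let
$\mathcal B=\{T':(1-3r_1)\tilde T\preceq T'\preceq(1+3r_1)\tilde T\}$. Choose an
$\ell_2$-valued polynomial $Q$ of degree at most $D$ that minimizes
$\sup_{\mathcal B}\|Q-\bar\Phi\|$ up to an additive $20^{-D}$.\footnote{To make
the choice measurable, take the supremum over a countable dense subset of
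$\mathcal B$, and take the first suitable polynomial in a countable dense
family. The resulting comparison of $Q$ with $\psi$ extends by continuity.}
Let $u_1,\dots,u_J$ be the remaining vectors. Form $\hat Q$ by replacing each
$T'^{\otimes k}$ in $Q(T')$ with the average of
$u_{j_1}u_{j_1}^T\otimes\dots\otimes u_{j_k}u_{j_k}^T$ over distinct indices.
Project $\hat Q$ onto the real unit ball to obtain $\hat\mu$.

By the Gaussian singular value bound \cite[Corollary 5.35]{versh}, with
probability at least $1-e^{-K}$ we have $\tilde T=T_E$ for some $\|E\|\le r_1$.
Fix such a $\tilde T$. Then
\[
\{T_E:\|E\|\le r_1\}\subset\mathcal B\subset\{T_E:\|E\|\le5r_1\}
\qquad(E\text{ real}).
\]

\emph{Step 1: $Q$ is close to $\bar\Phi$.} For complex symmetric $E$ with
$\|E\|\le r/2$, define
\[
g(E)^{-1}=\frac2\pi\int_0^\infty(u^2T^{-1}+T_E)^{-1}\,du .
\]
With $F_u=u^2T^{-1}+T$, the integrand is $F_u^{-1/2}(I+E_u)^{-1}F_u^{-1/2}$,
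where $\|E_u\|\le\|E\|$. Also $\frac2\pi\int_0^\infty F_u^{-1}du=I$. By
Cauchy--Schwarz, $\|g(E)^{-1}-I\|\le\|E\|/(1-\|E\|)$. So $g$ is holomorphic and
$\|g(E)-I\|\le r$. For real $E$, evaluating the integral gives
$g(E)=T^{-1/2}(T^{1/2}T_ET^{1/2})^{1/2}T^{-1/2}$, and hence
$g(E)Tg(E)^T=T_E$.

By (\ref{eq:complex}) and Cauchy's estimate along lines, the degree $D$ Taylor
polynomial of $\mu+\psi(g(E))$ has error at most $2^m20^{-D}$ on the ball
$\|E\|\le r/40=5r_1$. Together with (\ref{eq:real}), this shows
\begin{equation}\label{eq:fit}
\sup_{\mathcal B}\|Q-\bar\Phi\|\le2^{m+1}20^{-D}.
\end{equation}
In particular $\|Q(T_E)\|\le2^{m+1}$ for real $\|E\|\le r_1$. Let $Q_k(E)$ be
the degree $k$ part of $Q(T_E)$. A polynomial of degree $D$ bounded by one on
$[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc, by Bernstein's
inequality. So $\|Q_k\|\le2^{m+1}(1+\sqrt2)^D$ on that real ball. For complex
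$E$ and uniform $\theta$, we have
$Q_k(E)=2^k\E_\theta[e^{-ik\theta}Q_k(\re(e^{i\theta}E))]$. Summing over $k$
gives
\begin{equation}\label{eq:growth}
\|Q(T_E)\|\le2^{m+2}\,5^D\max(1,\|E\|/r_1)^D
\qquad\text{for all complex symmetric }E.
\end{equation}

\emph{Step 2: $Q$ is close to $\mu+\psi$ at complex points.} Use an orthonormal
eigenbasis of $T$, with decreasing eigenvalues. For a lower triangular $x$, put
\[
x'=T^{1/2}xT^{-1/2},\qquad |x|=\max(\|x\|,\|x'\|),\qquad E(x)=x+x^T+xx^T .
\]
Then $\|x'\|_F\le\|x\|_F$ and $(I+x')T(I+x')^T=T_{E(x)}$. Consider the
polynomial
\[
\mathcal D(x)=Q(T_{E(x)})-\mu-\psi(I+x')
\]
on the ball $|x|\le r_1/3$. At real points its norm is at most
$2^{m+2}20^{-D}$, by (\ref{eq:real}) and (\ref{eq:fit}). At complex points its
norm is at most $2^{m+3}5^D$, by (\ref{eq:complex}) and (\ref{eq:growth}).

Let $|x|\le r_1/12$. The function $u\mapsto\log\|\mathcal D(\re x+u\,\im x)\|$
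is subharmonic on the upper half of the disc $|u|\le3$. The diameter has
harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $u=i$. So
$\|\mathcal D(x)\|$ is at most the geometric mean of the two bounds, and
\begin{equation}\label{eq:twoconst}
\|\mathcal D(x)\|\le2^{m+3-D}\qquad(|x|\le r_1/12).
\end{equation}

\emph{Step 3: the variance.} The matrices $T^{-1/2}u_ju_j^TT^{-1/2}-I$ are
independent and centered, with covariance $2I$ on the space of symmetric
matrices under the Frobenius inner product. The expression $\hat Q$ is the
unique symmetric multi-affine function of the $u_ju_j^T$ whose diagonal is $Q$.
So it is also the sum of the $U$-statistics of the $Q_k$ in these centered
matrices. Those statistics are orthogonal. Identify $Q_k$ with its symmetric
coefficient tensor. Since $D\le J/2$,
\begin{equation}\label{eq:ustat}
\E\|\hat Q-\mu\|^2=\|Q_0-\mu\|^2+\sum_{k=1}^D\frac{2^k\|Q_k\|^2}{\binom Jk}
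\le\E\|Q(T_{E_1})-\mu\|^2 .
\end{equation}
Here $(E_u)_{0\le u\le1}$ is a complex Brownian motion on symmetric matrices,
with covariance $(4/J)I$ at time one, so that
$\E\|Q_k(E_1)\|^2=k!(4/J)^k\|Q_k\|^2$.

On the ball $\|E\|<1$, the leading minors of $I+E$ do not vanish. Cholesky
factorization therefore gives a holomorphic lower triangular solution $x(E)$ of
$E(x)=E$, with $x(0)=0$. When $\|x\|\le1/4$, differentiating this equation gives
\[
\|\dot E\|_F\ge\|\dot x+\dot x^T\|_F-2\|x\|\|\dot x\|_F
\ge(\sqrt2-\tfrac12)\|\dot x\|_F\ge\tfrac12\|\dot x\|_F .
\]
Stop $x(E_u)$ when $|x|$ reaches $r_1/12$, or at $u=1$, and call the result
$x_*$. Holomorphic maps have no It\^o correction. So both $x_*$ and $x_*'$
satisfy Lemma \ref{lem:dom}(ii) with $\tau=16/J\le1/(\rho K)$. This has two
consequences. First,
\[
\E\|\psi(I+x_*')\|^2\le\E\|\psi(I+H)\|^2 .
\]
Second, comparison of exponential moments of the operator norm with those of a
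Gaussian matrix shows that $|x|$ reaches $r_1/12$ with probability at most
$2e^{-cJr_1^2}$.

If the boundary is not reached, then $E_1=E(x_*)$ and (\ref{eq:twoconst})
applies. If it is reached, use (\ref{eq:growth}), Cauchy--Schwarz and the
Gaussian tail of $\|E_1\|$. Altogether, the right side of (\ref{eq:ustat}) is at
most
\[
2\,\E\|\psi(I+H)\|^2+2\cdot4^{m+3-D}+C^{m+D}e^{-cJr_1^2}.
\]
Since $D/m$ and $Jr_1^2/K$ are large, this proves (\ref{eq:col}).
\end{proof}

\section{Proofs of Lemmas and other Claims}

\begin{proof}[Proof of Lemma \ref{lem:rho}]
The case $Y=0$ is immediate. Otherwise, the angle between $Y$ and any nonzero
$u$ in the column span of $X$ has squared sine at least $1/\rho$. Hence
$\|u\|^2\le\rho\|u+\alpha Y\|^2$ for every real $\alpha$. Taking $u=XG_2h$ gives
the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
(i) The conditional law of $w$ is invariant under multiplication by
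$e^{i\theta}$. So $F(U+w)$ has conditional mean $F(U)$, and Jensen's inequality
applies.

(ii) Let $U_u$ be the integral up to time $u$, and let
$V_u=\int_0^u\sigma\sigma^*$. For each $h$, the process
$\exp(i\,\re h^*U_u+\frac14h^*V_uh)$ is a bounded martingale. Given the path,
draw a circular $w$ whose covariance is $\tau I$ minus the final value of $V$.
Then $\E\exp(i\,\re h^*(U+w))=e^{-\tau\|h\|^2/4}$, so $U+w$ has the law of
$\sqrt\tau\gamma$. Apply (i) and Jensen's inequality.

(iii) We use the following fact from \cite[Section 3]{fk}. Every polynomial on
$N\times N$ matrices is a sum of components $F_\nu$, indexed by partitions with
at most $N$ rows and homogeneous of degree $|\nu|$. The components are
orthogonal under the laws of both $G$ and $V$, and
\[
\E|F_\nu(G)|^2=\prod_{(i,j)\in\nu}(N-i+j)\cdot\E|F_\nu(V)|^2 .
\]
A column of $\nu$ of height $k$ contributes at least
$N(N-1)\cdots(N-k+1)\ge(N/e)^k$. So the product is at least $(N/e)^{|\nu|}$,
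which gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chaos}]
Generate $\zeta_1,\dots,\zeta_m$ in turn, as the endpoints of complex Brownian
motions $\zeta_t(u)$, $0\le u\le1$. During stage $t$, the running value of $U$
satisfies
\[
dU=2\Big(\sum_{j<t}\zeta_jx_{tj}+\zeta_t(u)x_{tt}\Big)d\zeta_t(u)
=:\sigma\,d\zeta_t(u),
\]
and $\sigma$ is adapted. Let $\mathcal R$ be the running value of
$\sum_t\sup_u|\zeta_t(u)|^2$.

For a unit vector $v$, the matrix $M=[v^*x_{ij}]$ has norm at most one, by
(\ref{eq:bilinear}). Its strictly lower triangular part $M_-$ is a sum of
$\lceil\log_2m\rceil$ matrices, each a direct sum of dyadic submatrices of $M$.
So $\|M_-\|\le\lceil\log_2m\rceil$. Consequently, at every time and for all $v$
at once,
\[
\int|v^*\sigma|^2\le8(\|M_-\|^2+1)\mathcal R\le CL\mathcal R .
\]
Let $F(U)=\langle\mathbf a,U^{\otimes k}\rangle$, where $\mathbf a$ is a
symmetric tensor. Then $\E|F(\gamma)|^2=k!\|\mathbf a\|^2$, and $F^2$ has a
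symmetric coefficient tensor of norm at most $\|\mathbf a\|^2$. Stop the process
when $\mathcal R$ reaches $x$, and apply Lemma \ref{lem:dom}(ii) to $F$ and to
$F^2$. With $\mathcal R$ now denoting the final value,
\[
\E\big[|F(U)|^2\one_{\mathcal R\le x}\big]\le k!(CLx)^k\|\mathbf a\|^2,\qquad
\E\big[|F(U)|^4\one_{\mathcal R\le x}\big]\le(2k)!(CLx)^{2k}\|\mathbf a\|^4 .
\]
Since $\mathcal R$ is a sum of $m$ independent subexponential variables,
$\Pr\{\mathcal R>x\}\le e^{Cm-cx}$. Let $x_0=C(m+k)$, with a large constant. Use
the first bound on $\{\mathcal R\le x_0\}$. Use the second bound and
Cauchy--Schwarz on each $\{2^{j-1}x_0<\mathcal R\le2^jx_0\}$. As
$\sqrt{(2k)!}\le2^kk!$, summing over $j$ gives
\[
\E|F(U)|^2\le k!\,\big(CL(m+k)\big)^k\|\mathbf a\|^2 .
\]
By duality, each coordinate $f_i$ satisfies
$\|\E[f_iU^{\otimes k}]\|^2\le k!(CL(m+k))^k\,\E|f_i|^2$. Summing over $i$
proves the lemma.
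\end{proof}

\begin{proof}[Proof of Claim \ref{claim:est}]
By polar decomposition, the Gaussian copy is an isometric image of
$(F_1XF_2,F_1Y)$, where $F_1=(G_1^TG_1)^{1/2}$ and $F_2=(G_2G_2^T)^{1/2}$. With
probability $0.99$, both matrices are within $\eta$ of the identity
\cite[Corollary 5.35]{versh}. So the estimate computed from the copy is within
$2\epsilon$ of $\vartheta(X,Y)$ with probability at least $0.89$.

Partition $\R$ into half-open cells of length $4\epsilon$, and let $f$ indicate
the cell that contains the estimate. Two cells meet the interval
$\vartheta(X,Y)\pm2\epsilon$. One of them has probability at least $0.44$, and
each cell other than these two has probability at most $0.11$. By Theorem
\ref{thm:main} and Markov's inequality, $\|\hat\mu-\mu\|\le0.1$ with probability
$0.9$ at the stated sizes. In that case the largest coordinate of $\hat\mu$
belongs to one of the two cells. Output its midpoint.
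\end{proof}

\begin{proof}[Proof of Claim \ref{claim:lower}]
Let $a=b=m$, $Y=0$ and $X=s\,e_1e_1^T$, where $s^2\in\{1,\,1+100/\sqrt m\}$. The
algorithm reads $Z_{11},\dots,Z_{mm}$. The variables $m^2Z_{tt}^2$ are
independent, with mean $s^2$ and variance $8s^4\le32$. Output $1$ if their
average exceeds $1+50/\sqrt m$, and $0$ otherwise. By Chebyshev's inequality,
the two values of $\mu$ differ by at least $0.96$. A decoder with mean squared
error $0.01$ thus identifies $s$ with error probability below $0.05$. So the two
laws of $WXR$ are at total variation distance at least $0.9$.

On the other hand, $WXR$ is a function of $(sWe_1,R^Te_1)$. The
Kullback--Leibler divergence between the two laws of this pair is at most
$2500\,n_1/m$. Pinsker's inequality gives $n_1\ge cm$. Attaching $s$ to
$R^Te_1$ instead gives $p_1\ge cm$.
\end{proof}

\end{document}
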